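\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bb}{\mathbf b}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\title{\textbf{An Auxiliary Outcome Changes the Minimax Rate in Cox Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
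Survival trials commonly record a second outcome that depends on the baseline covariates in much the same way as the hazard. Existing theory values such an outcome by a reduction in asymptotic variance. We show that it can improve the rate of convergence, and we determine by how much. Consider a randomized trial with covariate-dependent censoring, in which a Cox model and a partially linear auxiliary model share an $s$-H\"older function of $d$ covariates. If the first $q$ conditional moments of the auxiliary error are constant, the minimax rate for the log-hazard ratio is $n^{-\psi(2q+1)}$, against $n^{-\psi(1)}$ from the survival data alone, where
\[
\psi(k)=\min\left\{\frac12,\ \frac{k(s+s_1)}{d+2ks_1}\right\},\qquad s_1=\min(s,1).
\]
The bounds match up to constants for $s\le1$ and in the exponent for all $s$. A mean-zero error thus lowers the smoothness threshold for root-$n$ estimation from $d/2$ to $d/6$, and a homoskedastic error lowers it to $d/10$. No joint likelihood, known error variance, or replicate measurement is needed. We also find the minimax rate as a function of the distance between the two covariate effects, and show that the lower threshold survives a smooth difference of fixed size or an unknown proportionality factor. For $s\le1$, a closed-form matched-pair estimator is rate optimal.
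\end{abstract}

\noindent\textbf{Keywords:}
auxiliary outcome; covariate-dependent censoring; information borrowing; matched pairs; minimax rate.

\section{Introduction}
\label{sec:intro}

A randomized trial with a time-to-event endpoint usually measures other responses too, such as a laboratory value or a clinical score. Such a response can reflect the same baseline prognosis that drives the hazard. The conditional hazard ratio must be adjusted for that prognosis despite randomization, because failure and censoring unbalance the risk sets. Adjustment is hard when prognosis is a complicated function of several covariates. How much of this difficulty can an auxiliary outcome remove?

The question was raised by \citet{wang2026}, who link the two covariate effects by a quadratic penalty. Under information and orthogonality conditions, they show that the penalty does not increase the asymptotic variance when the effects agree. Differences of order $n^{-1/2}$ already shift their limiting distribution, and their adaptive rule stops borrowing under any fixed difference. Their growing-sieve result assumes a negligible remainder, for which they suggest a nuisance rate of $o(n^{-1/4})$. Similar conditions underlie efficient estimation in the partially linear Cox model \citep{huang1999,zhong2022}. Over a H\"older ball, that nuisance rate requires the smoothness to exceed half the dimension. The survival data then give the root-$n$ rate by themselves, so only a constant can be gained. Recent work on surrogates for censored outcomes likewise concerns asymptotic variance \citep{mukhin2026}.

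Two other literatures are relevant. Measurement-error methods correct the Cox score for a noisy covariate by using a normal error model or replicates \citep{nakamura1992,huangWang2000,tsiatis2001}. Higher-order orthogonal scores weaken nuisance-rate conditions by using the distribution of the treatment noise \citep{mackey2018,jin2025} or a specified likelihood \citep{bonhomme2024}. Here there is one auxiliary measurement per subject, and only moment restrictions are placed on it.

For a binary treatment $Z$, covariates $X\in[0,1]^d$, and an auxiliary outcome $Y$, we study the model of \citet{wang2026},
\begin{align}
Y&=\alpha Z+f_Y(X)+\varepsilon,\label{eq:aux}\\
\lambda(t\mid Z,X)&=\lambda_0(t)\exp\{\beta Z+f_T(X)\}.\label{eq:cox}
\end{align}
The target is $\beta$. Suppose that $f_Y=f_T$ has smoothness $s$ and that $q$ conditional moments of $\varepsilon$ are constant. We prove that the threshold for root-$n$ estimation is
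\[
s=\frac d2\quad\text{without }Y,
\qquad\qquad
s=\frac{d}{4q+2}\quad\text{with }Y,
\]
and we find the minimax exponent below each threshold. To our knowledge, this is the first result in which an auxiliary outcome improves the rate in this model. The gain does not come from estimating $f_T$ at a better rate. It arises because $Y$ is observed on the very subjects who form the risk sets, and so reveals how failure and censoring have selected them.

The estimator starts from the paired comparisons of \citet{holt1974}. Their bias is an increment of a cumulant generating function, and $Y$ supplies the derivatives needed to evaluate that increment by Hermite's two-point quadrature. \citet{hummer1996} used the same quadrature idea for free-energy differences. Close pairs were used for variance estimation by \citet{robins2008}, and the use of two spatial scales for $s>1$ is due to \citet{dobriban2026} and \citet{aronow2026}. Our lower bound compares two mixtures, as in \citet{robins2009}. It relies on the method of \citet{aronow2026}, who match moments through truncated interpolation polynomials and a rough design density. We extend that method from a second-order variance adjustment to differential operators of any order, and we identify the operator of order $2q+1$ that imitates a change in the hazard ratio.

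Section~\ref{sec:model} gives the assumptions and the estimator, and Section~\ref{sec:theory} states the results. Appendix~\ref{app:proofs} proves them from the upper and lower bounds established in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Model and estimation}
\label{sec:model}

\subsection{Outcome models}

We observe $n$ independent copies of $O=(Y,\widetilde T,\Delta,Z,X)$, where $\widetilde T=\min(T,C)$ and $\Delta=\ind(T\le C)$ for an event time $T$ and a censoring time $C$. Models \eqref{eq:aux} and \eqref{eq:cox} hold throughout. Write $\Lambda_0(t)=\int_0^t\lambda_0$ and
\[
g=f_Y-f_T.
\]
Fix $s>0$, an integer $q\ge1$, $\pi\in(0,1)$, a horizon $\tau$, and $M\ge10$. Let $\cH^s$ be the H\"older ball on $[0,1]^d$: derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, and those of the top order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $M$.

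\begin{assumption}[Randomization and follow-up]
\label{ass:design}
The treatment $Z\sim\operatorname{Bernoulli}(\pi)$ is independent of $X$, and $X$ has a density with values in $[1/M,M]$. Censoring satisfies $T\perp C\mid(Z,X)$, $0\le C\le\tau$, and $\Pp(C=\tau\mid Z,X)\ge1/M$. Also $1/M\le\Lambda_0(\tau)\le M$ and $|\alpha|,|\beta|\le M$.
\end{assumption}

\begin{assumption}[Auxiliary error of order $q$]
\label{ass:error}
With $\mathcal S=(Z,X,\widetilde T,\Delta)$, we have $\E(\varepsilon\mid\mathcal S)=0$ and $\E(e^{|\varepsilon|/M}\mid\mathcal S)\le M$. For $2\le k\le q$, $\E(\varepsilon^k\mid\mathcal S)$ is an unknown constant.
\end{assumption}

\begin{assumption}[Covariate effects]
\label{ass:effects}
The functions $f_T$ and $f_Y$ belong to $\cH^s$, and $\Var\{g(X)\}\le\delta^2$.
\end{assumption}

No smoothness is imposed on the covariate density, the censoring law, or the baseline hazard. The case $q=1$ allows heteroskedastic errors, and $q=2$ is homoskedasticity. An error independent of $\mathcal S$ has constant moments of every order. Assumption~\ref{ass:error} implies the score orthogonality used by \citet{wang2026}. It is stronger, since it also restricts the dependence between $\varepsilon$ and censoring. Additive constants play no role, so we measure $g$ by its variance instead of centering the two functions.

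\subsection{Population target for a pair of subjects}

Take two subjects with $Z_1=z\in\{0,1\}$ and $Z_2=0$. Let $(X_1,X_2)$ have any joint law, and let the outcomes be drawn independently from the model given the covariates. Write $[u]=u(X_1)-u(X_2)$ for a function $u$. The indicators
\[
I_1=\Delta_1\ind(\widetilde T_1\le\widetilde T_2),
\qquad
I_2=\Delta_2\ind(\widetilde T_2\le\widetilde T_1)
\]
record which subject, if either, fails while both are at risk. Given offsets $u$ and $v$, which are working approximations to $f_T$ and $g$ and may be zero, define
\begin{equation}
V=Y_1-Y_2-[u]-[v],\qquad
a_k=\E(I_1e^{-[u]}V^k),\qquad
b_k=\E(I_2V^k),
\label{eq:ab}
\end{equation}
for $0\le k\le q$. Let $\cum_k(a)$ be the $k$th cumulant computed from the moments $a_1/a_0,\ldots,a_k/a_0$, and put
\begin{equation}
\Psi(a,b)=\log\frac{a_0}{b_0}
-\sum_{k=1}^q\gamma_k\{\cum_k(b)-(-1)^k\cum_k(a)\},
\qquad
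\gamma_k=\binom qk\frac{(2q-k)!}{(2q)!}.
\label{eq:Psi}
\end{equation}
The symbols $\lesssim$ and $\asymp$ denote bounds up to constants that depend only on fixed quantities, and never on $n$, $\delta$, or the law of the data.

\begin{lemma}
\label{lem:pair}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:error} hold, and $f_T,f_Y,u,v$ are bounded by a fixed constant. Let $D=[f_T-u]$ and $\osc(D)=\sup D-\inf D$. Then $|\log(a_0/b_0)-\beta z|\le\sup|D|$, whereas
\begin{equation}
|\Psi(a,b)-(\beta-\alpha)z|\lesssim\osc(D)^{2q+1}+\E\bigl|[g-v]\bigr|.
\label{eq:pairbias}
\end{equation}
If $[g-v]=0$, then also
\begin{equation}
\log\frac{a_0}{b_0}-\frac{a_1}{a_0}\ \le\ (\beta-\alpha)z\ \le\ \log\frac{a_0}{b_0}-\frac{b_1}{b_0}.
\label{eq:bracket}
\end{equation}
\end{lemma}

The auxiliary outcome therefore raises the matching error to the power $2q+1$. The bounds in \eqref{eq:bracket} are a form of the Gibbs--Bogoliubov inequality, and they require no smoothness.

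\subsection{Matched-pair estimation}
\label{subsec:estimation}

Partition $[0,1]^d$ into cells of side $h\le n^{-1/d}$. All side lengths in this paper's partitions are powers of two. From each cell that contains both arms, take the first treated subject and the first control, and let $m$ be the number of pairs. Let $\widehat\alpha$ be the average of $Y_1-Y_2$ over the pairs. For $s\le1$, let $(\widehat a,\widehat b)$ be the sample version of \eqref{eq:ab} with $u=v=0$. The estimator is
\begin{equation}
\widehat\beta=\widehat\alpha+\Psi(\widehat a,\widehat b).
\label{eq:estimator}
\end{equation}
Its counterpart without the auxiliary outcome is $\widetilde\beta=\log(\widehat a_0/\widehat b_0)$. All final estimators are truncated to $[-M,M]$ and set to zero when undefined.

For example, suppose that the treated subject fails first in $m_1$ pairs and the control fails first in $m_2$ pairs. Let $\overline V_j$ and $S_j^2$ be the empirical mean and variance of $Y_1-Y_2$ in these two groups. For $q=2$,
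\[
\widehat\beta=\log\frac{m_1}{m_2}+\widehat\alpha-\frac{\overline V_1+\overline V_2}{2}+\frac{S_1^2-S_2^2}{12}.
\]
For $q=1$, the last term is omitted. When $s>1$, we use \eqref{eq:estimator} with an offset $u$ fitted on a coarser partition, as described in Appendix~\ref{app:upper}.

\section{Asymptotic properties}
\label{sec:theory}

Define the minimax risk
\[
\cR_n(\delta)=\inf_{\widehat\beta}\sup\E|\widehat\beta-\beta|,
\]
where the infimum is over all estimators and the supremum is over all laws satisfying Assumptions~\ref{ass:design}--\ref{ass:effects}. Let $\cR_n^T$ be the same quantity for estimators that do not use $Y$; it does not depend on $\delta$ or $q$. Put
\begin{equation}
\psi(k)=\min\left\{\frac12,\ \frac{k(s+s_1)}{d+2ks_1}\right\},\qquad s_1=\min(s,1),
\label{eq:psi}
\end{equation}
so that $\psi(k)=1/2$ exactly when $ks\ge d/2$. For $s\le1$, the notation $x_n\approx y_n$ means $x_n\asymp y_n$. For $s>1$, it means $n^{-\epsilon}y_n\lesssim x_n\lesssim n^\epsilon y_n$ for every fixed $\epsilon>0$.

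\subsection{Minimax rate under equal baseline covariate effects}

\begin{theorem}
\label{thm:equal}
For every $d\ge1$, $s>0$, and $q\ge1$,
\[
\cR_n(0)\approx n^{-\psi(2q+1)},
\qquad
\cR_n^T\approx n^{-\psi(1)}.
\]
If $(2q+1)s>d/2$, then $\cR_n(0)\asymp n^{-1/2}$. The upper bounds are attained by $\widehat\beta$ and $\widetilde\beta$, respectively.
\end{theorem}

The gain is a power of $n$ whenever $s<d/2$. If $\varepsilon$ is independent of $\mathcal S$, one may choose $q$ as large as desired, and any positive smoothness then gives the root-$n$ rate in any dimension. Table~\ref{tab:rates} gives examples.

\begin{table}[ht]
\centering
\caption{Minimax rates for $\beta$ when the shared covariate effect is Lipschitz ($s=1$).}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Data & $d=4$ & $d=6$ & $d=10$ & $d=20$\\
\midrule
Survival outcome alone & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/6}$ & $n^{-1/11}$\\
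With $Y$, mean-zero error & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-3/8}$ & $n^{-3/13}$\\
With $Y$, homoskedastic error & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The closed-form estimator also gives Wald intervals. Let $\widehat\sigma^2/m$ be its delta-method variance estimate, computed as if the pairs were identically distributed.

\begin{proposition}
\label{prop:clt}
Let $s\le1$. Suppose $n^2h^d\to\infty$ and $nh^{d/2}\{h^{(2q+1)s}+\delta\}\to0$. Then, uniformly over Assumptions~\ref{ass:design}--\ref{ass:effects},
\[
\sqrt m(\widehat\beta-\beta)/\widehat\sigma\rightsquigarrow N(0,1).
\]
\end{proposition}

\subsection{Differences between the covariate effects}

\subsubsection{Local differences}

The next result describes the transition between the two rates in Theorem~\ref{thm:equal}.

\begin{theorem}
\label{thm:local}
Uniformly in $\delta\ge0$,
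\[
\cR_n(\delta)\approx n^{-\psi(2q+1)}
+\min\Bigl\{\delta,\ n^{-\psi(1)},\ \bigl(n^{-2}\delta^{d(1-1/s)}\bigr)^{1/(d+2)}\Bigr\},
\]
where the last entry of the minimum is deleted if $s\le1$.
\end{theorem}

Borrowing thus remains useful for differences much larger than $n^{-1/2}$. With $s=1$ and $d=6$, it improves the order of the risk exactly when $\delta=o(n^{-1/4})$.

\subsubsection{Fixed differences}

The two functions need not be close if their difference is smooth.

\begin{theorem}
\label{thm:fixed}
Replace Assumption~\ref{ass:effects} by $f_T\in\cH^s$ and $g\in\cH^r$, where $r\ge s$. If
\[
(2q+1)s>d/2\qquad\text{and}\qquad r>d/2,
\]
then the minimax risk is of order $n^{-1/2}$. If either inequality is strictly reversed, the minimax risk is at least of order $n^{-1/2+c}$ for some $c>0$.
\end{theorem}

For a fixed difference, what matters is whether the outcomes share the irregular part of the covariate effect. A rule that stops borrowing whenever the fitted functions are far apart can lose a power of $n$.

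\subsection{Unknown scale of the auxiliary outcome}

\citet{wang2026} leave the analysis of an estimated proportionality factor as an extension. Estimating that factor does not raise the root-$n$ threshold.

\begin{theorem}
\label{thm:scale}
Replace Assumption~\ref{ass:effects} by $f_T\in\cH^s$, $\Var\{f_T(X)\}\ge M^{-2}$, and $f_Y=\rho f_T+\mu$, where $1/M\le|\rho|\le M$ and $|\mu|\le M$ are unknown. If $(2q+1)s>d/2$, then some estimator satisfies $\sup\E|\widehat\beta-\beta|\lesssim n^{-1/2}$.
\end{theorem}

\subsection{Scope of the results}

The results concern rates. We do not claim that the estimators have the smallest variance, and we report no numerical study. Their tuning uses $q$, the smoothness indices, and, in Theorem~\ref{thm:local}, the bound $\delta$. For $s>1$, factors of order $n^{o(1)}$ are left undetermined in the statements that use $\approx$. The lower bounds use early censoring whose probability depends irregularly on $X$, together with an irregular covariate density. They do not apply if censoring is known to be independent of $X$.

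\appendix
\section{Proofs of the main results}
\label{app:proofs}

Throughout, $n$ is sufficiently large and $c$ denotes a small positive constant. We use the modulus
\[
\varrho(h,\eta)=\min\{\eta,\ h^{s_1}\eta^{1-s_1/s}\}.
\]

\subsection*{Proof of Lemma~\ref{lem:pair}}
\begin{proof}
Let $S=\int_0^\tau\Pp(\widetilde T_1\ge t\mid X_1)\Pp(\widetilde T_2\ge t\mid X_2)\,d\Lambda_0(t)$. Assumption~\ref{ass:design} gives $S\asymp1$ and
\begin{equation}
\E(I_1\mid X_1,X_2)=e^{\beta z+f_T(X_1)}S,
\qquad
\E(I_2\mid X_1,X_2)=e^{f_T(X_2)}S.
\label{eq:first}
\end{equation}
Hence $a_0,b_0\asymp1$, and $\E\{I_1e^{-[u]}F(D)\}=e^{\beta z}\E\{I_2e^DF(D)\}$ for every polynomial $F$. With $\kappa(t)=\log\E(I_2e^{tD})$, it follows that
\begin{equation}
\log(a_0/b_0)=\beta z+\kappa(1)-\kappa(0).
\label{eq:increment}
\end{equation}
This proves the first assertion.

Suppose $[g-v]=0$, so that $V=\alpha z+D+\varepsilon_1-\varepsilon_2$. Given $(\mathcal S_1,\mathcal S_2)$, the errors are independent and have the same first $q$ moments. The first $q$ conditional moments of $\varepsilon_1-\varepsilon_2$ are therefore constant, and the odd ones vanish. Let $e_k$ be the corresponding cumulants, which also vanish for odd $k$. Under either weight $I_2$ or $I_1e^{-[u]}$, the mixed moments of $D$ and $\varepsilon_1-\varepsilon_2$ factor up to order $q$. Thus, for $1\le k\le q$,
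\begin{align*}
\cum_k(b)&=\kappa^{(k)}(0)+e_k+\alpha z\ind(k=1),\\
\cum_k(a)&=\kappa^{(k)}(1)+e_k+\alpha z\ind(k=1).
\end{align*}
Convexity gives $\kappa'(0)\le\kappa(1)-\kappa(0)\le\kappa'(1)$, which is \eqref{eq:bracket}.

Repeated integration by parts gives Hermite's formula,
\[
\kappa(1)-\kappa(0)-\sum_{k=1}^q\gamma_k\{\kappa^{(k)}(0)-(-1)^k\kappa^{(k)}(1)\}
=\frac{(-1)^q}{(2q)!}\int_0^1t^q(1-t)^q\kappa^{(2q+1)}(t)\,dt.
\]
The unknown $e_k$ cancel in \eqref{eq:Psi}, and $\gamma_1=1/2$. By \eqref{eq:increment}, the left side therefore equals $\Psi(a,b)-(\beta-\alpha)z$. The quantity $\kappa^{(2q+1)}(t)$ is a cumulant of order $2q+1$ of a law supported on the range of $D$, so it is $O\{\osc(D)^{2q+1}\}$.

In general, replacing $V$ by $V-[g-v]$ leaves $a_0$ and $b_0$ unchanged and changes the other moments by $O(\E|[g-v]|)$. All these moments are bounded, so $\Psi$ changes by the same order. This proves \eqref{eq:pairbias}.
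\end{proof}

\subsection*{Proofs of Theorems~\ref{thm:equal} and~\ref{thm:local}}
\begin{proof}
As functions of $h>0$, $n^{-1}h^{-d/2}$ decreases and $\varrho(h,\eta)^k$ is nondecreasing. They cross at the value
\[
G_k(\eta)=\min\Bigl\{\eta^k,\ \bigl(n^{-2s_1}\eta^{d(1-s_1/s)}\bigr)^{k/(d+2ks_1)}\Bigr\}.
\]
The function $G_k$ is nondecreasing, $G_k(x\eta)\le x^kG_k(\eta)$ for $x\ge1$, and
\[
n^{-1/2}+G_k(n^{-s/d})\asymp n^{-\psi(k)}.
\]
The rate in Theorem~\ref{thm:local} has the order of $n^{-\psi(2q+1)}+\min\{n^{-\psi(1)},G_1(\delta)\}$.

\emph{Upper bounds.} Apply Proposition~\ref{prop:upper}, taking $h$ of the order of the smallest of $n^{-1/d}$ and the crossing points of the nonzero bias terms. Tuning the two estimators separately gives
\[
\E|\widehat\beta-\beta|\lesssim n^{-1/2}+G_{2q+1}(H^s)+G_1(\delta),
\qquad
\E|\widetilde\beta-\beta|\lesssim n^{-1/2}+G_1(H^s).
\]
For $s\le1$, $G_k(H^s)\le n^{-\psi(k)}$. For $s>1$, we have $H\asymp n^{-(1-\epsilon)/d}$ with $\epsilon$ arbitrarily small. If $(2q+1)s>d/2$, a small $\epsilon$ gives $H^{(2q+1)s}\le n^{-1/2}$. This proves the upper bounds in Theorem~\ref{thm:equal}. For Theorem~\ref{thm:local}, use the estimator with the smaller bound.

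\emph{Lower bounds.} In the submodel \eqref{eq:density}, take $p=w=1$ and $f=0$. The laws with $\beta=0$ and $\beta=cn^{-1/2}$ have chi-squared distance $O(c^2/n)$. All the risks are therefore at least of order $n^{-1/2}$. It remains to treat terms with $ks<d/2$ and, for the term involving $\delta$, values $\delta\ge n^{-1/2}$.

Apply Proposition~\ref{prop:lower} with $k=2q+1$. For $s\le1$, take $h=H\asymp n^{-2/(d+2ks)}$, which is admissible because $ks<d/2$. This gives a constant multiple of $n^{-\psi(k)}$. For $s>1$, take $H\asymp n^{-(1+\epsilon)/d}$, and take $h$ of the order of the smaller of $H$ and the crossing point for $\eta=H^s$. This gives $G_k(H^s)$ up to a power of $\log n$. These bounds hold for $\cR_n(0)$, and hence for every $\cR_n(\delta)$.

The same choices with $k=1$ bound $\cR_n^T$, because the possible laws of the survival data do not depend on $\delta$. Finally, keep $k=1$ and, if $H^s>\delta$, reduce $H$ to the largest admissible value with $H^s\le\delta$, choosing $h$ by the same rule. The laws in Proposition~\ref{prop:lower} then have $|g|\le\delta$. Together with the bound $n^{-1/2}$, this gives $\min\{n^{-\psi(1)},G_1(\delta)\}$ to the stated accuracy.
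\end{proof}

\subsection*{Proof of Proposition~\ref{prop:clt}}
\begin{proof}
Condition on the arm and cell of every subject. The pairs are then independent. Let $U_l$ collect $V$, $I_1V^k$, and $I_2V^k$, $0\le k\le q$, for pair $l$. Let $\mu_l$ be its mean and $\overline\mu$ the average of these means. The estimator is $F(\overline U)$ before truncation, where $F(x,a,b)=x+\Psi(a,b)$; the statistic in the proposition is understood with this untruncated value. The proof of Proposition~\ref{prop:upper} shows that $m\asymp n^2h^d$ with probability tending to one, and that $\sqrt m\{F(\overline\mu)-\beta\}=o_p(1)$.

Let $\mathbf e$ be the vector of moments of $\alpha+\varepsilon_1-\varepsilon_2$ of orders $0,\ldots,q$. Since $[f_Y]$ and $[f_T]$ are $O(h^s)$,
\[
\E(U_l\mid\mathcal S_1,\mathcal S_2)=(\alpha,I_1\mathbf e,I_2\mathbf e)+O(h^s),
\qquad
\mu_l=(\alpha,p_le^\beta\mathbf e,p_l\mathbf e)+O(h^s),
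\]
where $p_l=\E I_2$ for pair $l$. Also $\Psi(ta,t'b)=\Psi(a,b)+\log(t/t')$. Consequently, $W_l=\nabla F(\overline\mu)^\top U_l$ satisfies
\[
\E(W_l\mid\mathcal S_1,\mathcal S_2)=\alpha+I_1/a_0-I_2/b_0+O(h^s),
\qquad
\E W_l=\alpha+O(h^s),
\]
where $a_0$ and $b_0$ are components of $\overline\mu$. The first relation bounds $\Var(W_l)$ away from zero, because $I_1I_2=0$ almost surely and both indicators have means bounded away from zero. The second shows that $\widehat\sigma^2$ is consistent for the average of these variances. All moments of $U_l$ are uniformly bounded, so Lyapunov's theorem and the delta method apply along every sequence of laws in the model.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
The model contains the lower-bound laws with $g=0$. They give the bound $n^{-1/2}$, and a polynomially larger bound if $(2q+1)s<d/2$. If $r<d/2$, use Proposition~\ref{prop:lower} with $k=1$ and with $r$ in place of $s$. The functions $f_T=-g$ constructed there belong to both $\cH^r$ and $\cH^s$.

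For the upper bound, use the coarse cubes and the notation of Appendix~\ref{app:upper}. Choose $\epsilon$ so that
\[
e_n=H^{(2q+1)s}+H^r+H^{d+1}\lesssim n^{-1/2}.
\]
In each coarse cube $Q$, we express $\beta-\alpha$, up to $O(e_n)$, as a smooth function of finitely many expectations.

Let $R$ be the length of $\bb_r$. Fix interior points $y_0,\ldots,y_R$, in rescaled coordinates, such that the matrix $A$ with rows $\{\bb_r(y_l)-\bb_r(y_0)\}^\top$, $1\le l\le R$, is invertible. Let $Q_l\subset Q$ be the cube of side $\varsigma H$ centered at $y_l$, for a small constant $\varsigma$. A pair of type $l\ge1$ consists of a control from $Q_l$ and a control from $Q_0$. A pair of type $0$ consists of a treated subject and a control, both from $Q_0$.

Take $v=\zeta^\top\bb_r$. Take $u=0$ if $s\le1$, and otherwise take $u=\log(1+\xi^\top\bb_s)$ from Lemma~\ref{lem:offset}. In both cases $|D|\lesssim H^s$. For each type, replace the moments \eqref{eq:ab} by their Taylor polynomials of degree $d$ in $\xi$ at zero. Since $|\xi|\lesssim H$, this changes the moments and their $\zeta$-derivatives by $O(H^{d+1})$ on $|\zeta|\le1$. They are now polynomials in $(\xi,\zeta)$ whose coefficients are expectations of observable pair statistics with bounded moments of every order. Collect these coefficients, together with $\Gamma$ from Lemma~\ref{lem:offset} if $s>1$, in a vector $\Theta$. Write $\Psi_l(\zeta,\Theta)$ for the resulting value of \eqref{eq:Psi} for type $l$.

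The Taylor coefficients $\zeta^*$ of $g$ satisfy $|\zeta^*|\lesssim H$ and $[g-\zeta^{*\top}\bb_r]=O(H^r)$. By Lemma~\ref{lem:pair},
\[
\Psi_l(\zeta^*,\Theta)=(\beta-\alpha)\ind(l=0)+O(e_n).
\]
Subtracting a constant from $V$ adds that constant to $\Psi$. For pairs of type $l\ge1$, $[\bb_r]^\top$ equals the $l$th row of $A$ up to $O(\varsigma)$. The Jacobian of $(\Psi_1,\ldots,\Psi_R)$ in $\zeta$ is therefore $A+O(\varsigma+H^{d+1})$. For small $\varsigma$, the map
\[
\zeta\longmapsto\zeta-A^{-1}(\Psi_1,\ldots,\Psi_R)^\top(\zeta,\Theta)
\]
has derivative of norm at most $1/4$ on the unit ball, and its value at zero has norm at most $1/4$. Both bounds hold with $1/3$ within a fixed distance of any possible $\Theta$. On this neighborhood the map has a unique fixed point $\zeta(\Theta)$ in the ball, which is smooth by the implicit function theorem. At the true $\Theta$, $\zeta(\Theta)=\zeta^*+O(e_n)$. Hence
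\[
F(\Theta):=\Psi_0\{\zeta(\Theta),\Theta\}=\beta-\alpha+O(e_n).
\]
If $r\le1$, then $R=0$ and this holds with no $\zeta$.

Use separate fixed fractions of the sample for the different types and for $\Gamma$, and apply Lemma~\ref{lem:debias} to $F$ in each cube. The $H^{-d}$ resulting estimates are conditionally independent. Their average has bias $O(e_n+n^{-1})$ and variance $O(H^d/N)=O(n^{-1})$. Adding the difference between the arm means of $Y$, which estimates $\alpha$ at the root-$n$ rate, completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:scale}}
\begin{proof}
The range of $f_Y$ has length at least $2M^{-2}$. Fix a partition into equal cubes on which $f_Y$ varies by at most $M^{-2}/10$; its mesh can be chosen uniformly over the model. Use one third of the sample to select the cubes with the largest and smallest control means of $Y$. With probability $1-O(n^{-1})$, every value of $f_Y$ on the first exceeds every value on the second by at least $M^{-2}$. Condition on this event.

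Match each coarse cube $Q$ in the first cube with its translate $Q'$ in the second. In another third of the sample, use pairs consisting of a control from $Q$ and a control from $Q'$. Take $v=0$, use the offset $u$ of the preceding proof on each cube, and replace $Y$ by $\zeta Y$. The same Taylor truncation turns \eqref{eq:Psi} into a smooth function $\Psi(\zeta,\Theta)$ of finitely many expectations.

Here $\osc(D)\lesssim H^s$, and at $\zeta=1/\rho$ the covariate effects agree up to a constant. Lemma~\ref{lem:pair} gives $\Psi(1/\rho,\Theta)=O(n^{-1/2})$ for small $\epsilon$. Let $x_Q$ and $x_{Q'}$ be the centers. Then
\[
V=\zeta\{f_Y(x_Q)-f_Y(x_{Q'})+\varepsilon_1-\varepsilon_2+o(1)\}+o(1),
\]
with both remainders uniform and free of $\zeta$. Since the error cumulants cancel, we have, uniformly for $|\zeta|\le2M$,
\[
\partial_\zeta\Psi(\zeta,\Theta)=-\{f_Y(x_Q)-f_Y(x_{Q'})\}+o(1)\le-M^{-2}/2.
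\]
There is thus a unique root in this interval. It equals $1/\rho+O(n^{-1/2})$ and is smooth in $\Theta$ within a fixed distance of the possible values. Apply Lemma~\ref{lem:debias} to the root, average over the order $H^{-d}$ matched cubes, and truncate to $[-M,M]$. This gives $\widehat\zeta$ with $\E|\widehat\zeta-1/\rho|\lesssim n^{-1/2}$.

Given $\widehat\zeta$, the last third of the sample with outcome $\widehat\zeta Y$ satisfies Assumptions~\ref{ass:design}--\ref{ass:effects}, with a larger constant $M$ and $\delta\lesssim|\widehat\zeta-1/\rho|$. Proposition~\ref{prop:upper} with $h\asymp n^{-1/d}$ gives conditional risk $O(n^{-1/2}+|\widehat\zeta-1/\rho|)$.
\end{proof}

\section{Details for the upper bound}
\label{app:upper}

\subsection{Smooth functions of local expectations}

The following bias reduction by independent sample splits is standard; see \citet{koltchinskii2023}.

\begin{lemma}
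\label{lem:debias}
Let $\widehat\Theta_0,\ldots,\widehat\Theta_J$ be independent averages of $N$ independent copies of a random vector of fixed dimension, with mean $\Theta$ and bounded moments of every order. Let the derivatives of $F$ up to order $J+1$ be bounded by $B$, and put
\[
F^\sharp=\sum_{j=0}^J\frac1{j!}F^{(j)}(\widehat\Theta_0)
\bigl(\widehat\Theta_1-\widehat\Theta_0,\ldots,\widehat\Theta_j-\widehat\Theta_0\bigr).
\]
Then $|\E F^\sharp-F(\Theta)|\lesssim BN^{-(J+1)/2}$ and $\E\{F^\sharp-F(\Theta)\}^2\lesssim B^2/N$.
\end{lemma}

\begin{proof}
Given $\widehat\Theta_0$, the mean of $F^\sharp$ is the Taylor polynomial of $F$ at $\widehat\Theta_0$, evaluated at $\Theta$. The first claim follows from Taylor's theorem and the moment bound $\E|\widehat\Theta_j-\Theta|^l\lesssim N^{-l/2}$. That bound and H\"older's inequality, applied term by term, give the second.
\end{proof}

Fix a small $\epsilon>0$ and partition $[0,1]^d$ into coarse cubes of side $H\asymp n^{-(1-\epsilon)/d}$. Take $J=\lceil2/\epsilon\rceil$ and $N=\lfloor cnH^d\rfloor$, so that the bias in Lemma~\ref{lem:debias} is $O(B/n)$. Each application needs $(J+1)N$ disjoint pairs from specified arms and regions of volume of order $H^d$. For small $c$, Chernoff's bound shows that these are available in all coarse cubes, except with probability $o(n^{-1})$. This event is negligible because the estimators are bounded. We condition on the arm and region of each subject used, which makes the pairs independent.

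In each application, the possible values of $\Theta$ form a bounded set, and the function of interest is smooth near the closure of that set. We multiply it by a smooth cutoff equal to one on the set, so that Lemma~\ref{lem:debias} applies.

\subsection{Local offsets}

For a coarse cube $Q$ with center $x_Q$, let $\bb_s(x)$ be the vector of monomials of degrees $1,\ldots,\lceil s\rceil-1$ in $(x-x_Q)/H$.

\begin{lemma}
\label{lem:offset}
Suppose Assumption~\ref{ass:design} holds, $s>1$, and $f_T\in\cH^s$. For two independent controls with covariates conditioned to lie in $Q$, let $\Gamma=(\Gamma_0,\Gamma_1)$, where
\[
\Gamma_0=\E(I_1[\bb_s]),\qquad
\Gamma_1=\E\{I_1[\bb_s]\bb_s(X_2)^\top\}.
\]
Then $\norm{\Gamma_1^{-1}}\lesssim1$. The vector $\xi=-\Gamma_1^{-1}\Gamma_0$ and the function $u=\log(1+\xi^\top\bb_s)$ satisfy
\[
|\xi|\lesssim H,\qquad\sup_Q|\nabla(f_T-u)|\lesssim H^{s-1}.
\]
\end{lemma}

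\begin{proof}
Let $\phi=\exp\{f_T-f_T(x_Q)\}$. Taylor's theorem gives $\xi^*=O(H)$ such that $\phi-1-\xi^{*\top}\bb_s$ is $O(H^s)$ on $Q$, with gradient $O(H^{s-1})$. By \eqref{eq:first}, the function $W=\E(I_1\mid X_1,X_2)\phi(X_2)$ is symmetric in $(X_1,X_2)$, and $W\asymp1$. Hence $\E(W[\bb_s])=0$, which gives $\Gamma_0+\Gamma_1\xi^*=O(H^s)$. By the same symmetry,
\[
\Gamma_1=-\tfrac12\E(W[\bb_s][\bb_s]^\top)+O(H).
\]
The expectation is uniformly positive definite because the covariate density is bounded above and below. Thus $\xi-\xi^*=O(H^s)$, and the claims follow from $|\nabla\bb_s|\lesssim H^{-1}$.
\end{proof}

We can now complete the definition of \eqref{eq:estimator} for $s>1$. Form the $m$ pairs of Section~\ref{subsec:estimation} from one half of the sample. Cut off the function $\xi(\Gamma)$ so that $|\xi^\top\bb_s|\le1/2$ always. For each pair in a coarse cube $Q$, regard $I_1e^{-[u]}V^k$ and $I_2V^k$, with $v=0$, as functions $F$ of $\Gamma$. Replace each by $F^\sharp$, computed from controls in $Q$ in the other half of the sample. Averaging over the $m$ pairs gives $(\widehat a,\widehat b)$. The components $\widehat a_0$ and $\widehat b_0$ do not involve $Y$.

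\subsection{Risk of the matched-pair estimators}

\begin{proposition}
\label{prop:upper}
Under Assumptions~\ref{ass:design}--\ref{ass:effects}, for $h\le n^{-1/d}$,
\begin{align*}
\E|\widehat\beta-\beta|&\lesssim n^{-1}h^{-d/2}+\varrho(h,H^s)^{2q+1}+\varrho(h,\delta),\\
\E|\widetilde\beta-\beta|&\lesssim n^{-1}h^{-d/2}+\varrho(h,H^s).
\end{align*}
\end{proposition}

\begin{proof}
\emph{Number of pairs.} Each cell supplies a pair with probability of order $(nh^d)^2$. Thus $\overline m=\E m\asymp n^2h^d\le n$, and we may assume $\overline m\ge1$. The events that different cells supply pairs are negatively correlated, since they are increasing in disjoint sets of multinomial counts \citep{joagdev1983}. If $m_Q$ is the number of pairs in $Q$, it follows that
\begin{equation}
\Pp(m<\overline m/2)\lesssim1/\overline m,
\qquad
\E\sum_Qm_Q^2\lesssim\overline m+\overline m^2H^d.
\label{eq:counts}
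\end{equation}
Condition on the arm and cell of each subject in the sample used for pairing, and suppose $m\ge\overline m/2$. The pairs are independent. By randomization, the two covariates in a pair have the same law, so $\widehat\alpha$ has mean $\alpha$. Let $(a,b)$ be the moments \eqref{eq:ab} for a pair chosen uniformly from the $m$ pairs. Here $v=0$, and $u$ is zero for $s\le1$ and is the population offset of Lemma~\ref{lem:offset} for $s>1$.

\emph{Sampling error.} The averages formed with this $u$ have conditional variance $O(1/m)$, as does $\widehat\alpha$. For $s>1$, the $\Gamma$-derivatives of the contribution of one pair are $O\{(1+|Y_1|+|Y_2|)^q\}$. Apply Lemma~\ref{lem:debias} to the sum of the contributions in each coarse cube, and use independence across cubes. The additional mean squared error from estimating the offsets is at most of order
\[
n^{-2}+\frac{1}{m^2N}\sum_Qm_Q^2.
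\]
By \eqref{eq:counts} and $H^d/N\asymp1/n$, its expectation on $\{m\ge\overline m/2\}$ is $O(1/\overline m)$. The function $\Psi$ is Lipschitz on a ball of fixed radius around $(a,b)$, and the estimators are bounded. Sampling error therefore contributes $O(\overline m^{-1/2})$ to either risk.

\emph{Bias.} Within a cell, $|D|\lesssim\varrho(h,H^s)$, by the H\"older condition if $s\le1$ and by Lemma~\ref{lem:offset} if $s>1$. In view of Lemma~\ref{lem:pair}, it remains to bound $\E|[g]|$. Averaged over the selection of cells on $\{m\ge\overline m/2\}$, it is at most of order
\[
h^{-d}\sum_{\text{cells }A}\int_A\int_A|g(x)-g(x')|\,dx\,dx'.
\]
This is always $O(\delta)$, and it is $O(h^s)$ if $s\le1$. If $s>1$, it is $O(h\norm{\nabla g}_2)$ by the Poincar\'e inequality. For $0<\delta\le1$, approximate $g-\E g(X)$ by its Taylor polynomials on cubes of side $l\asymp\delta^{1/s}$. Equivalence of norms on polynomials gives
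\[
\norm{\nabla g}_2\lesssim l^{-1}(\delta+l^s)+l^{s-1}\lesssim\delta^{1-1/s}.
\]
The last bound is immediate for $\delta=0$ and $\delta>1$. The contribution of $g$ is therefore $O\{\varrho(h,\delta)\}$.
\end{proof}

\section{Details for the lower bound}
\label{app:lower}

The symbols $H$, $J$, $\xi$, and $\phi$ are defined afresh in this appendix.

\subsection{A least favorable submodel}

Rescale time so that $\tau=1$, and set $\lambda_0=1/2$ and $\alpha=0$. Let $f_T=f$ and $\beta$ be small, and let $p$ and $w$ be measurable functions with values in $[0.9,1.1]$. Give $X$ a density proportional to $p$. Censor a treated subject at time zero with probability $1-w(X)/\{2p(X)\}$. Give all remaining subjects censoring hazard $1-e^{\beta Z+f(X)}/2$ until time one. Assumption~\ref{ass:design} holds. Apart from those censored at zero, $\widetilde T$ is a standard exponential variable stopped at one, and an exit before time one is a failure with probability $e^{\beta Z+f(X)}/2$.

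Let $U$ be uniform on $[-1,1]$, let $\mathcal P_j$ be its orthonormal polynomials, and define
\[
\varphi(y,a)=\sum_{j=0}^q\mathcal P_j(y)\,\E\mathcal P_j(a+U).
\]
This is a polynomial of degree at most $q$ in $a$, and $\varphi(y,0)=1$. For small $a$, it is a density with respect to the law of $U$, with the same first $q$ moments as $a+U$. Given $(X,Z,T,C)$, draw $Y$ from $\varphi\{\cdot,f(X)\}$. Then $f_Y=f$ and Assumption~\ref{ass:error} holds.

Let $P_*$ be the law with $p=w=1$ and $f=\beta=0$. Put $\iota=\ind(\widetilde T=0)$ and $\sigma=(2\Delta-1)\ind(0<\widetilde T<1)$. The density of an observation $o$ with respect to $P_*$, multiplied by $\int p$, is
\begin{equation}
\ell(o)=p(x)A\{o,f(x)\}+w(x)B_\beta\{o,f(x)\},
\label{eq:density}
\end{equation}
where
\begin{align*}
A(o,a)&=\varphi(y,a)\bigl((1-z)\{1+\sigma(e^a-1)\}+2\iota\bigr),\\
B_\beta(o,a)&=z\varphi(y,a)\{1-2\iota+\sigma(e^{\beta+a}-1)\}.
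\end{align*}
For small $f$ and $\beta$, we have $1/4\le\ell\le4$.

The polynomial
\[
\Pi(x)=\int_0^xt^q(1-t)^q\,dt\Big/\int_0^1t^q(1-t)^q\,dt
\]
has degree $k=2q+1$. It is divisible by $x^{q+1}$, and $\Pi(x)-1$ is divisible by $(x-1)^{q+1}$. The operator $\Pi(\partial_a)$ therefore annihilates $\varphi$ and fixes $e^a\varphi$. This gives the central identity
\begin{equation}
B_\beta=B_0+(e^\beta-1)\Pi(\partial_a)B_0.
\label{eq:operator}
\end{equation}
We also use a second version of the submodel, with $\varphi\equiv1$. In that version $f_Y=0$, Assumption~\ref{ass:error} holds for every $q$, and \eqref{eq:operator} holds with $\Pi(x)=x$ and $k=1$.

\subsection{Moment matching in one block}

Work on a probability space of observations $o$ whose coordinate $x$ is uniform on $[0,1]^d$. Let $\ind_\circ$ be the indicator of the core $[1/4,3/4]^d$, and let $\phi_0\in C_c^\infty\{(0,1)^d\}$ equal one on the core. Fix $c_0\in(0,1)$ and integers $J\ge2$ and $L\ge kJ$. Let $\phi$ be the vector of products of $\phi_0$ with the monomials of degree less than $J$.

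A \emph{state} is a triple $\omega=(p,w,\xi)$, where $p$ and $w$ are measurable, $|p-1|,|w-1|\le c_0$, and $|\xi|_\infty\le1$. For an amplitude $0<\eta\le1$, put $f_\xi=\eta\xi^\top\phi$. Given functions $A(o,a)$ and $B(o,a)$ and a number $\theta$, define
\[
\ell_\omega^-=pA+wB,
\qquad
\ell_\omega^+=\ell_\omega^-+\theta\ind_\circ w\,\Pi(\partial_a)B,
\]
both evaluated at $a=f_\xi(x)$.

\begin{lemma}
\label{lem:match}
Let $t\ge0$ be an integer, put $K=2^t(1+t)^J/\eta$, and suppose $0<\theta\le cK^{-k}$. There are discrete probability measures $\nu^+$ and $\nu^-$ on states, not depending on $A$ or $B$, with the following property. If the $a$-derivatives of $A$ and $B$ of orders $0,\ldots,L+1$ are bounded by a fixed constant on the relevant range, then
\[
E_j=\int(\ell_\omega^+)^{\otimes j}\,d\nu^+(\omega)-\int(\ell_\omega^-)^{\otimes j}\,d\nu^-(\omega)
\]
satisfies
\[
\norm{E_j}_2^2\lesssim\eta^{2L+2}+\ind(j\ge2)\,\theta^22^{-td}(1+t)^J,
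\qquad1\le j\le J.
\]
\end{lemma}

\begin{proof}
For a function $F(x_1,\ldots,x_j)$, let $\norm F_*$ be the infimum of $\sum_l|c_l|$ over expansions $F=\sum_lc_l\prod_iF_{li}(x_i)$ with real measurable $|F_{li}|\le1$. This norm is submultiplicative and dominates the supremum norm.

\emph{Step 1: interpolation.} This step is a version of the truncated cardinal polynomials of \citet{aronow2026}. Take a smooth $\Xi$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Put $\zeta(v)=\Xi(v)-\Xi(2v)\ge0$. Then $\sum_{l\ge0}\zeta(2^lv)=1$ for nonzero $v\in[-1,1]^d$. For $1\le i\le j\le J$, define a polynomial in $x'$ by
\[
\mathcal L_i(x')=\sum_{(t_l)}\ \prod_{l\ne i}\zeta\{2^{t_l}(x_i-x_l)\}
\frac{\langle x'-x_l,\,x_i-x_l\rangle}{|x_i-x_l|^2}.
\]
The sum is over nonnegative integers $(t_l)_{l\ne i}$ with total at most $t$, and a factor is zero if $x_i=x_l$. We have $\mathcal L_i(x_l)=0$ for $l\ne i$, while $\chi_i=\mathcal L_i(x_i)$ lies in $[0,1]$. If $j=1$, then $\chi_i=1$. Otherwise,
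\begin{equation}
\int(1-\chi_i)\lesssim\sum_{t'>t}(1+t')^J2^{-t'd}\lesssim(1+t)^J2^{-td}.
\label{eq:defect}
\end{equation}

Each component $G$ of $\zeta(v)v/|v|^2$ is smooth and supported in $(-2,2)^d$. The Fourier coefficients of $G(2^l\cdot)$ with period four are bounded by a constant times $2^{-ld}(1+2^{-l}|\mathbf n|)^{-d-1}$, $\mathbf n\in\mathbb Z^d$. Their absolute sum is bounded uniformly in $l$. Hence $G\{2^l(x_i-x_{i'})\}$ has bounded $*$-norm, and the coefficients of $\mathcal L_i$ have $*$-norm $O\{2^t(1+t)^J\}$. Multiplying these coefficients by $\ind_\circ(x_i)/\eta$ gives vectors $\mathbf c_i(x_1,\ldots,x_j)$ such that
\begin{equation}
\eta\,\mathbf c_i^\top\phi(x_l)=\ind_\circ(x_i)\chi_i\ind(l=i),
\qquad
\norm{\mathbf c_i}_*\lesssim K\quad\text{componentwise}.
\label{eq:cardinal}
\end{equation}

\emph{Step 2: reduction to products.} Fix a state $\omega$ and $j\le J$. For $S\subset\{1,\ldots,j\}$, let
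\[
G_S=\prod_{i\in S}(wB)(o_i)\prod_{i\notin S}\ell_\omega^-(o_i).
\]
Regard this as a function of $a_i=f_\xi(x_i)$, and write $\partial_i=\partial/\partial a_i$. Since $\Pi(0)=0$,
\begin{equation}
(\ell_\omega^+)^{\otimes j}-(\ell_\omega^-)^{\otimes j}
=\sum_{S\ne\emptyset}\theta^{|S|}\Bigl(\prod_{i\in S}\Pi\{\ind_\circ(x_i)\partial_i\}\Bigr)G_S.
\label{eq:tensor}
\end{equation}
Replace $\ind_\circ(x_i)\partial_i$ by $\ind_\circ(x_i)\chi_i\partial_i$. The error is $O\{\theta\sum_i(1-\chi_i)\}$, and \eqref{eq:defect} bounds its squared norm as required. By \eqref{eq:cardinal}, the new operator is $\mathbf c_i^\top\nabla_\xi$. The right side of \eqref{eq:tensor} becomes a combination of $\xi$-derivatives of the $G_S$ of order at most $kJ$. Its coefficients have total $*$-norm of order at most $\sum_{S\ne\emptyset}(\theta K^k)^{|S|}\lesssim c$.

As a function of $\xi$, $G_S$ differs from its Taylor polynomial of degree $L$ at zero by $O(\eta^{L+1})$, and the same is true of the derivatives just described. A derivative of a polynomial of degree at most $L$ is a linear combination, with bounded weights, of its values on a fixed finite grid in $\{|\xi|_\infty\le1\}$. We may therefore replace the derivatives of $G_S$ by these combinations of its values, with a further error $O(\eta^{L+1})$. Expanding the coefficients in the $*$-norm now writes the result as a countable linear combination of products
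\begin{equation}
\ell_1\otimes\cdots\otimes\ell_j,
\qquad
\ell_i=p_iA+w_iB,\qquad|p_i|,|w_i|\le2.
\label{eq:product}
\end{equation}
All factors of a product are evaluated at a common $f_{\xi'}$, and the total absolute weight is $O(c)$. Because \eqref{eq:tensor} is symmetric in the observations, we may symmetrize each product without increasing the $L_2$ error.

\emph{Step 3: polarization.} For a product \eqref{eq:product}, consider
\[
\omega(e)=\Bigl(e_0+\sum_{i=1}^je_ip_i,\ e_0+\sum_{i=1}^je_iw_i,\ \xi'\Bigr).
\]
This is a state for $e$ in a small fixed box around $(1,0,\ldots,0)$. For $0\le j'\le J$, the tensor $(\ell^-_{\omega(e)})^{\otimes j'}$ is a homogeneous polynomial of degree $j'$ in $e$. The coefficient of the monomial $e_1\cdots e_j$ is zero if $j'\ne j$. If $j'=j$, it is $j!$ times the symmetrization of \eqref{eq:product}. On polynomials of degree at most $J$, extracting this coefficient is a fixed finite linear combination of evaluations in the box.

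Sum these combinations over all products and over $j=1,\ldots,J$. We obtain a discrete signed measure $\mathsf D_\omega$ on states such that $\int(\ell^-)^{\otimes j}\,d\mathsf D_\omega$ equals \eqref{eq:tensor} up to the stated error, for each $j\le J$. Its total mass is zero, by the case $j'=0$. Its total variation is at most $1/2$ for small $c$. None of the weights or states depends on $A$ or $B$.

\emph{Step 4: positivity.} Regard $\mathsf D$ and $|\mathsf D|$ as kernels on the countable set of states reachable from $\omega_0=(1,1,0)$. Let $\nu^+$ be the probability measure proportional to $\sum_{l\ge0}|\mathsf D|^l(\omega_0,\cdot)$. The series converges, and $\nu^+|\mathsf D|\le\nu^+$. Thus $\nu^-=\nu^++\nu^+\mathsf D$ is a probability measure. Integrating the conclusion of Step 3 with respect to $\nu^+$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:poisson}
Suppose $1/4\le\ell_\omega^\pm\le4$ and $\mu\le1$. Let $\mathbb Q^\pm$ be the $\nu^\pm$-mixture of Poisson processes with intensity $\mu\ell_\omega^\pm$ relative to the underlying probability measure. Then
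\[
\chi^2(\mathbb Q^+,\mathbb Q^-)\le e^5\sum_{j\ge1}\frac{(5\mu)^j}{j!}\norm{E_j}_2^2.
\]
\end{lemma}

\begin{proof}
On configurations of $j$ points, use $\mu^j/j!$ times the product measure as the reference. The densities are $\int e^{-\mu\int\ell^\pm}(\ell^\pm)^{\otimes j}\,d\nu^\pm\ge e^{-4}4^{-j}$. Expanding the exponential shows that their difference is $\sum_{l\ge0}\{(-\mu)^l/l!\}\int E_{j+l}$, with the last $l$ observations integrated out and $E_0=0$. By the Cauchy--Schwarz inequality, its squared norm is at most $e\sum_l\mu^l\norm{E_{j+l}}_2^2/l!$. Multiply by $e^4(4\mu)^j/j!$, sum over $j$, and apply the binomial theorem.
\end{proof}

\subsection{Passage to the full sample}

\begin{proposition}
\label{prop:lower}
Fix $\epsilon>0$. Let $H\le n^{-(1+\epsilon)/d}$ and $h=2^{-t}H$, where $t\ge0$ is an integer. For a constant $c_1$, the minimax risk is at least of order
\[
(1+t)^{-c_1}\min\{(hH^{s-1})^k,\ n^{-1}h^{-d/2}\}
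\]
in each of the following subclasses of the laws satisfying Assumptions~\ref{ass:design} and~\ref{ass:error} with $f_T\in\cH^s$:
(i) $f_Y=f_T$, with $k=2q+1$;
(ii) $f_Y=0$ and $|f_T|\le H^s$, with $k=1$.
\end{proposition}

\begin{proof}
Use the corresponding version of the submodel \eqref{eq:density}. Choose $J\ge2$ with $\epsilon J>1$, and $L\ge kJ$ with $(2L+2)s>d$. Put
\[
\eta=cH^s,
\qquad
\theta=c'(1+t)^{-kJ}\min\{(hH^{s-1})^k,\ n^{-1}h^{-d/2}\},
\]
where $c'$ is chosen small after $c$. Lemma~\ref{lem:match} then applies.

View $[0,1]^d$ as a torus and tile it by cubes of side $H$. Surround each tile by a concentric block of side $2H$, and rescale the block so that the tile is its core. The parities of the tile indices divide the blocks into $2^d$ classes, each of which partitions the torus. Assign a state to each block. At a point $x$, define $p(x)$ and $w(x)$ as the products, and $f(x)$ as the sum, of the corresponding functions from the $2^d$ blocks containing $x$. For small $c_0$, $p$ and $w$ take values in $[0.9,1.1]$. The function $f$ is smooth, with derivatives of order $j$ bounded by a constant times $\eta H^{-j}$. For small $c$, therefore, $|f|\le H^s$ and $f\in\cH^{s'}$ for all $s'\le s$.

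For $0\le l\le2^d$, define a mixture $\mathbb Q_l$ as follows. Draw the states independently, from $\nu^+$ in the first $l$ classes and from $\nu^-$ in the others. Set $\beta(x)=\log(1+\theta)$ on the tiles of the first $l$ classes, and $\beta(x)=0$ elsewhere. Then observe a Poisson process with intensity $2n\ell\,dP_*$, with $\ell$ as in \eqref{eq:density}. The coefficient $\beta$ is constant in the two extreme mixtures; the others serve only for comparison.

To compare $\mathbb Q_{l-1}$ and $\mathbb Q_l$, condition on all states outside class $l$, which have the same law in both. The blocks of class $l$ are then independent. Within one such block, let $p_0,w_0,f_0$ be the contributions of the other classes, and let $\beta(x)$ be as in $\mathbb Q_{l-1}$. By \eqref{eq:operator}, the two intensities have the form of $\ell^-$ and $\ell^+$, with $A$ and $B$ replaced by
\[
p_0(x)A\{o,f_0(x)+a\}
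\qquad\text{and}\qquad
w_0(x)B_{\beta(x)}\{o,f_0(x)+a\}.
\]
The priors in Lemma~\ref{lem:match} do not depend on these functions, so that lemma applies conditionally. Apply Lemma~\ref{lem:poisson} with $\mu=2n(2H)^d\lesssim n^{-\epsilon}$, using $\norm{E_j}_2\le4^j$ for $j>J$. Squared Hellinger distance is bounded by chi-squared distance, is subadditive over independent blocks, and is convex under mixing. Between $\mathbb Q_{l-1}$ and $\mathbb Q_l$, it is therefore at most of order
\[
H^{-d}\bigl\{\mu^2\theta^22^{-td}(1+t)^J+\eta^{2L+2}+\mu^{J+1}\bigr\}
\lesssim n^2h^d\theta^2(1+t)^J+o(1)
\le c'^2+o(1).
\]
For small $c'$, the triangle inequality shows that $\mathbb Q_0$ and $\mathbb Q_{2^d}$ are within total variation distance $1/2$.

Given the states, the number of points is Poisson with mean at least $1.8n$, so it is at least $n$ with probability $1-o(1)$. On that event, $n$ points chosen at random form an independent sample from a law in the stated subclass. That law has $\beta=0$ under $\mathbb Q_0$ and $\beta=\log(1+\theta)$ under $\mathbb Q_{2^d}$. Comparing any estimator with the midpoint of these values gives a test between the two mixtures. Its two error probabilities sum to at least $1/2$, so the maximal risk of the estimator is at least of order $\theta$.
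\end{proof}

\end{document}
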